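# Covertly Controlling a Gaussian AR(1) System Whose Parameters the Warden Does Not Know Takes Θ(log log log n) Bits per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose Alice regulates a Gaussian AR(1) system for $n$ samples, while Willie, who sees every output, tries to decide whether a controller is present. Amihood and Cohen showed that she cannot covertly stabilize an unstable system which Willie knows. We determine how far this impossibility extends when Willie knows only that the uncontrolled system is Gaussian AR(1). An analog controller is then undetectable, so the only obstacle is the amount of information Alice uses.

We allow any controller whose sensor sends a fixed number of bits per sample and shares an unlimited secret key with the actuator. For every mean-square cost target strictly between the noise variance and the uncontrolled cost, $\Theta(\log\log\log n)$ bits per sample are necessary and sufficient. More precisely, there are explicit thresholds $D_1\le D_2\le\cdots$ such that a target strictly between $D_k$ and $D_{k+1}$ takes $\frac1k\log_2\log\log n+O(1)$ bits. Hence no fixed rate can covertly stabilize an unstable system in mean square, yet a triple-logarithmic rate can. If Willie knows the noise variance but not the gain, the answer rises to $\frac14\log_2 n+O(\log\log n)$ bits.

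## I. Introduction

A controller leaves traces in the output of the system it acts on. In covert control, introduced by Amihood and Cohen [1], [2], Alice tries to reach a control objective without letting these traces reveal her to an observer, Willie. Two of the negative results in [1] concern a Willie who sees the output. An unstable AR(1) system cannot be covertly stabilized [1, Thm. 1]. Also, a particular one-bit controller is detectable when it runs a stable system with bounded noise [1, Thm. 4]. The same work points to a trade-off between information, control and covertness, and leaves its characterization open.

In both results, Willie compares what he sees with the known behavior of the given system. An observer, however, often has no model besides the one he fits to the data. Against such an observer, the feedback $U_t=(a-b)X_{t-1}$ is perfectly covert, since it turns a system with gain $a$ into one with gain $b$. But this feedback needs the exact real-valued state. Can a digital controller do the same? Is a fixed number of bits enough, as it is for ordinary stabilization? How does the answer depend on the quality of control?

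### A. Main Contribution

We consider the system
$$X_t=aX_{t-1}+Z_t-U_t,\qquad X_0=0,\quad 1\le t\le n, \tag{1}$$
with Gaussian noise. Alice's sensor sends one of $M$ symbols per sample to her actuator, and the two share a secret key. Her cost target lies strictly between the noise variance and the uncontrolled cost.

We first give a converse. A single test, which uses neither the gain nor the noise variance, detects every controller that meets the target with $M^k\le c\log\log n$. Here the integer $k$ is determined by the gain and the target. We then construct a controller with $M^k=O(\log\log n)$ whose output, outside an event of small probability, is exactly that of a stable uncontrolled system. The bounds match unless the target equals one of countably many thresholds. Finally, we treat a Willie who knows the noise variance. For an unstable system, the resulting picture is as follows.

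| Willie knows | Bits per sample for covert stabilization |
|---|---|
| Gain and noise variance | No number suffices [1] |
| Noise variance only | $\frac14\log_2n+O(\log\log n)$ |
| Neither (target not at a threshold) | $\frac1k\log_2\log\log n+O(1)$ |

### B. Related Work

*1) Covert Communication:* Covert transmission over a known Gaussian channel obeys a square-root law [3], which can be broken when the warden is uncertain about his noise [4]. We bring this kind of uncertainty to control. Stealthy attacks on known linear systems are studied in [5]. Covert control of finite Markov decision processes is studied in [6], and a square-root law for it was recently proved in [7]. In [5]–[7] the detector knows the nominal law, and the controller has no rate limit.

*2) Control:* Without covertness, $\lfloor |a|\rfloor+1$ symbols suffice for moment stability [8]; see also [9]. Martins [10] proved that finite-set feedback cannot give an unstable plant a finite $\ell_p$ gain, and Elia and Mitter [11] identified the role of logarithmic quantizers. The idea that finitely many control values must miss some scale of disturbance is close to [10]. Our converse turns it into a quantitative statement about a statistical test.

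*3) Quantization with Gaussian error:* Wilson's layered coupling [12] gives a fixed-length quantizer whose error is exactly Gaussian for inputs in a bounded interval. It was developed as the shifted layered quantizer in [13]. Applied directly to (1), it needs $O(\sqrt{\log n})$ symbols against a Willie who knows neither parameter, that is, about $\frac12\log_2\log n$ bits. This is the best bound we know how to derive directly from earlier work. We use this quantizer as a component, together with standard error feedback, and reduce the number of bits exponentially.

## II. Problem Formulation

In (1), $a\ne0$ and the $Z_t$ are i.i.d. $\mathcal N(0,1)$, where the unit variance is a normalization. Alice knows $a$, the noise variance and $n$. We write $X^t=(X_1,\dots,X_t)$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm or its operator norm.

**Definition 1.** An *$M$-ary controller* consists of a key $S$, which is any random variable independent of the noise, and maps
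$$I_t=f_t(X^{t-1},S)\in\{1,\dots,M\},\qquad U_t=g_t(I^t,S).$$

Willie sees $X^n$ through a clean channel, but does not see the key. Let $Q_{b,s}$ be the law of the uncontrolled system with gain $b$ and $\mathcal N(0,s^2)$ noise, started at $0$. Willie's null hypothesis is that $X^n\sim Q_{b,s}$ for some $(b,s)\in\Theta$. The system is *unknown* if $\Theta=\mathbb R\times(0,\infty)$, and has *known variance* if $\Theta=\mathbb R\times\{1\}$. For a given test, $\alpha$ is the supremum over $\Theta$ of the false alarm probability. The miss probability $\beta$ is the probability of accepting the null when Alice controls (1).

**Definition 2.** Fix $0<\varepsilon<1/2$. A controller is *$\varepsilon$-covert* if $\alpha+\beta\ge1-\varepsilon$ for every test. It *meets the target $D$* if
$$\mathbb P\{J_n>D\}\le\varepsilon,\qquad J_n=\frac1n\sum_{t=1}^nX_t^2 .$$
We denote by $M_n^*(D)$ the least $M$ for which an $M$-ary controller does both.

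A controller is $\varepsilon$-covert whenever the law of its output is within total variation $\varepsilon$ of a single $Q_{b,s}$ with $(b,s)\in\Theta$.

The ideal analog controller has cost $1$. The uncontrolled cost is $D_\infty=1/(1-a^2)$ if $|a|<1$, and $D_\infty=\infty$ otherwise. The targets of interest are thus $1<D<D_\infty$.

**Definition 3.** Let $T_k(b)$ be the $k\times k$ lower triangular Toeplitz matrix whose first column holds the first $k$ Taylor coefficients of
$$T(z)=\frac{1-bz}{1-az}=1+(a-b)z+(a-b)az^2+\cdots .$$
The *$k$-th threshold* is
$$D_k=\min_{|b|<1}\frac{\|T_k(b)\|^2}{1-b^2}.$$

### A. Preliminaries

**Lemma 1.** We have $1=D_1\le D_2\le\cdots$ and $D_k\to D_\infty$. If $|a|\ge1$, all the inequalities are strict.

**Lemma 2** (Carathéodory–Fejér; see [14]). There is a power series $H(z)$ with real coefficients, analytic in the unit disk, which has the same first $k$ coefficients as $T(z)$ and satisfies $\sup_{|z|<1}|H(z)|=\|T_k(b)\|$.

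**Lemma 3** ([8, Thm. 1]). For every $\gamma>0$ there is a keyless controller for (1), defined for all $t\ge1$ and using $\lfloor|a|\rfloor+1$ symbols, such that $\sup_t\mathbb E|X_t|^\gamma<\infty$.

Lemma 3 is stated in [8] for $a\ge1$. Negative gains follow by considering $(-1)^tX_t$, and for $|a|<1$ no control is needed.

In a *keyed code*, an encoder and a decoder share randomness, the encoder sends one symbol, and the decoder outputs a real number $d$.

**Lemma 4.** Let $\varphi$ be the $\mathcal N(0,v)$ density.

(a) ([12], [13]) For each $R>0$ there is a keyed code with at most $2R/\sqrt v+2$ symbols such that $r+d$ has density $\varphi$ for every input $r\in[-R,R]$.

(b) With twice as many symbols, the encoder can give $r+d$ the density $f\varphi$, for any $f\ge0$ with $\int f\varphi=1$ and $\sup f-\inf f\le1$. The decoder need not know $f$.

## III. Main Results

We begin with the converse and the direct result for an unknown system, and then turn to a known variance. All proofs are in Section IV.

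**Theorem 1.** Suppose the system is unknown. There is a sequence of tests, depending only on $n$, with $\alpha\to0$ and the following property. For every $k\ge1$ and $0<D<D_{k+1}$ there is $c=c(a,k,D)>0$ such that
$$\mathbb P\{\text{Willie accepts the null and }J_n\le D\}\to0,$$
uniformly over all $M$-ary controllers with $M^k\le c\log\log n$.

In particular, let $|a|\ge1$ and fix $M$. If Alice keeps $\mathbb EX_t^2$ bounded by a constant, then $\alpha+\beta\to0$. This follows from Markov's inequality, since $D$ may be taken arbitrarily large. Thus, for fixed-rate controllers and mean-square stability, the conclusion of [1, Thm. 1] holds even if Willie knows neither parameter. The next theorem shows where it stops holding.

**Theorem 2.** Let $k\ge1$, $D>D_k$ and $\gamma>0$. There are constants $|b|<1$, $s>1$ and $C$, depending only on $a,k,D,\gamma$, with $s^2/(1-b^2)<D$ and the following property. For every $n\ge8$ and $0<\varepsilon<1/2$, there is a controller with
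$$M\le C\big(\log\log(n/\varepsilon)\big)^{1/k}$$
whose output is within total variation $\varepsilon/2$ of $Q_{b,s}$, and which satisfies $\max_{t\le n}\mathbb E|X_t|^\gamma\le C$.

The last property is the stability criterion of [1]. Under $Q_{b,s}$, the cost $J_n$ converges in probability to $s^2/(1-b^2)$. Hence, for fixed $\varepsilon$ and large $n$, this controller meets the target $D$. Conversely, a controller covered by Theorem 1 which meets the target has $\alpha+\beta\le\varepsilon+o(1)<1-\varepsilon$. Together with Lemma 1, this gives the trade-off.

**Corollary 1.** Suppose the system is unknown, and fix $0<\varepsilon<1/2$. If $D_k<D<D_{k+1}$, then
$$M_n^*(D)=\Theta\big((\log\log n)^{1/k}\big).$$
For every $1<D<D_\infty$, including the thresholds, $\log M_n^*(D)=\Theta(\log\log\log n)$.

For example, $a=2$ gives $D_2\approx5.13$. Every target between $1$ and $D_2$ needs order $\log\log n$ symbols, while targets just above $D_2$ need only order $\sqrt{\log\log n}$. For an unstable system, every $k\ge1$ occurs.

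The reason for this law is as follows. Over $n$ samples the noise reaches about $\sqrt{\log n}$, so it spans about $\log\log n$ orders of magnitude. A large disturbance which goes unanswered for $k$ outputs is amplified by at most $\|T_k(b)\|$ in Willie's residuals. This looks innocent as long as Alice imitates a system with $s>\|T_k(b)\|$. She then has $k$ symbols in which to name the order of magnitude, which requires $M^k\gtrsim\log\log n$.

We do not determine the coefficient of $\log\log\log n$ when $D$ equals a threshold. We also make no attempt to limit the key or to optimize the constants.

### A. Results under a known noise variance

The controller of Theorem 2 hides its quantization error in a slightly larger noise variance. If Willie knows the variance, this is much more expensive.

**Theorem 3.** Suppose the system has known variance, and fix $0<\varepsilon<1/2$ and $1<D<D_\infty$. There are $c,C>0$ such that, for large $n$,
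$$c\,n^{1/4}/\sqrt{\log n}\le M_n^*(D)\le C\,n^{1/4}\sqrt{\log n}.$$

## IV. Proofs

Throughout, $\mathcal F_t=\sigma(S,Z^t)$ and $W_t(b)=X_t-bX_{t-1}$. Note that $I_t$ and $U_t$ are $\mathcal F_{t-1}$-measurable. In the converse proofs, every $o(1)$ is uniform over the controllers considered.

### A. Proofs of Lemmas 1 and 4

*Proof (Lemma 1).* We have $T_1(b)=1$, and $T_k(b)$ is a submatrix of $T_{k+1}(b)$. This gives $D_1=1$ and monotonicity. The minimum is attained because $\|T_k(b)\|\ge1$.

The matrix $T_k(b)$ maps $(1,b,\dots,b^{k-1})$ to $(1,a,\dots,a^{k-1})$. Hence $D_k\ge\sum_{j<k}a^{2j}$. If $|a|<1$, the choice $b=a$ gives $D_k\le D_\infty$. So $D_k\to D_\infty$ in all cases.

If $a\ge1$, the entries of $T_k(b)$ on and below the diagonal are positive. Its norm is therefore attained at a nonnegative unit vector $x$, and $\|T_{k+1}(b)(x,0)\|>\|T_k(b)x\|$. Taking $b$ to be the minimizer for $D_{k+1}$ gives $D_{k+1}>D_k$. Changing the signs of both $a$ and $b$ preserves the norms, which covers $a\le-1$. ∎

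*Proof (Lemma 4).* (a) For $0<y<\varphi(0)$, let $x(y)>0$ solve $\varphi(x)=y$, and put
$$A_y=\big[-x(\varphi(0)-y),\ x(y)\big).$$
Then $\int\mathbf 1_{A_y}(e)\,dy=\varphi(e)$ for all $e$. The length of each interval satisfies $|A_y|\ge x(\varphi(0)/2)\ge\sqrt v$.

The key draws $y$ with density $|A_y|$, and then $u$ uniformly from $[0,|A_y|)$. The encoder names the unique $d\in u+|A_y|\mathbb Z$ with $r+d\in A_y$. Given the key, at most $2R/\sqrt v+2$ values of $d$ can occur. Given $y$, the sum $r+d$ is uniform on $A_y$, so its overall density is $\varphi$.

(b) Run two independent copies of (a), giving sums $e'$ and $e''$. Select the first with probability $(1+f(e')-f(e''))/2$, and otherwise the second. Send the index of the selected copy together with its symbol. The selected sum has density $\varphi(e)\,\mathbb E[1+f(e)-f(e'')]=f(e)\varphi(e)$. ∎

### B. Proof of Theorem 1

We first define Willie's test. Let $\nu=\lceil\log n\rceil$, let $N\sim\mathcal N(0,1)$, and put
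$$\mu_n(b)=\mathbb E\min\Big\{N^2\sum_{j=0}^{\nu-1}b^{2j},\ \nu^2\Big\}.$$
This function is nondecreasing in $|b|$ and in $n$. By Dini's theorem, it tends to $1/(1-b^2)$ uniformly on compact subsets of $(-1,1)$.

For $|b|<1$ and $m\ge1$, define the positive definite form
$$q_b(x_0,\dots,x_m)=(1-b^2)x_0^2+\sum_{i=1}^m(x_i-bx_{i-1})^2 .$$
With $n_m=\lfloor n/m\rfloor$, define the empirical exponential moment
$$\mathcal E_m(b,w)=\frac1{n_m}\sum_{j=0}^{n_m-1}\exp\frac{q_b(X_{jm},\dots,X_{jm+m})}{2w}.$$

A pair $(b,s)$ *fits* the data if the following three conditions hold.

- **(C1)** $\|W(b)\|^2\le s^2(n+\sqrt n\log n)$.
- **(C2)** $J_n\ge s^2(\mu_n(b)-n^{-1/4})$.
- **(C3)** If $|b|<1$, then $\mathcal E_m\big(b,\frac{s^2}{1-1/\log n}\big)\le(\log n)^{m+1}$ for all $m\le n$.

Willie accepts the null if and only if some pair fits. We need three supporting claims.

**Claim 1.** Under $Q_{b,s}$, the pair $(b,s)$ fits with probability $1-o(1)$, uniformly over $b\in\mathbb R$ and $s>0$.

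*Proof.* Condition (C1) follows from Chebyshev's inequality.

For (C2), put $\omega_t=\min\{X_t^2/s^2,\nu^2\}$ for $t\ge\nu$. Given $X^{t-\nu}$, the variable $X_t/s$ is Gaussian with variance $\sum_{j<\nu}b^{2j}$. Shifting a centered Gaussian makes its absolute value stochastically larger, so $\mathbb E[\omega_t\mid X^{t-\nu}]\ge\mu_n(b)$.

The differences $\omega_t-\mathbb E[\omega_t\mid X^{t-\nu}]$ are bounded by $\nu^2$, and are uncorrelated at distance $\nu$ or more. Their sum thus has mean zero and variance at most $2n\nu^5$. Since $nJ_n/s^2\ge\sum_t\omega_t$, condition (C2) fails with probability at most $2n\nu^5/(n^{3/4}-\nu^3)^2=o(1)$.

For (C3), on each block $q_b/s^2$ is the sum of a $\chi^2_m$ variable and an independent $\chi_1^2$ variable multiplied by a factor of at most one. The exponential moment in (C3) therefore has mean at most $(\log n)^{(m+1)/2}$. By Markov's inequality, (C3) fails with probability at most $\sum_{m\ge1}(\log n)^{-(m+1)/2}=o(1)$. ∎

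The next claim bounds the residual energy from below, whichever gain Willie fits.

**Claim 2.** Fix $D>0$. For any $M$-ary controller, with probability $1-o(1)$, either $J_n>D$ or, for all $b\in\mathbb R$,
$$\|W(b)\|^2\ge\min\Big\{4n,\ n-2\sqrt n\log n+\frac{n(a-b)^2}{24M^2}\Big\}.$$

*Proof.* Fix $b$ and write $W_t(b)=Z_t+Y_t$, where $Y_t=(a-b)X_{t-1}-U_t$ is $\mathcal F_{t-1}$-measurable. The variable $\exp(-\frac12\sum Y_tZ_t-\frac18\sum Y_t^2)$ has mean one. Hence, with probability at least $1-n^{-3}$,
$$\|W(b)\|^2\ge\|Z\|^2+\tfrac12\|Y\|^2-12\log n. \tag{2}$$

For $t\ge2$, given $\mathcal F_{t-2}$, the variable $Y_t$ equals $(a-b)Z_{t-1}$ plus one of $M$ known numbers. Therefore
$$\mathbb P\Big\{|Y_t|<\frac{|a-b|}{2M}\ \Big|\ \mathcal F_{t-2}\Big\}\le\frac1{\sqrt{2\pi}}<\frac12 .$$
By Azuma's inequality, at least $n/3$ of the $|Y_t|$ reach $|a-b|/(2M)$, except with exponentially small probability. In that case $\|Y\|^2\ge n(a-b)^2/(12M^2)$. Also, $\|Z\|^2\ge n-\sqrt n\log n$ with probability $1-o(1)$.

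Let $b_1=2\sqrt D+4$, and take a union bound over a grid of mesh $1/n$ in $[-b_1,b_1]$. If $J_n\le D$, both $\|W(b)\|^2$ and $n(a-b)^2/(24M^2)$ are $O(n)$-Lipschitz on this interval. This proves the claim for $|b|\le b_1$.

Finally, (2) with $b=0$ and horizon $n-1$ gives $\|X^{n-1}\|^2\ge n/4$ with probability $1-o(1)$. If $J_n\le D$ and $|b|>b_1$, then
$$\|W(b)\|\ge|b|\,\|X^{n-1}\|-\|X^n\|\ge2\sqrt n .\qquad∎$$

The main step shows that a small alphabet produces tails which are too heavy.

**Claim 3.** Fix $|b|<1$, $m=k+1$ and $0<w<\|T_m(b)\|^2$. There is $c>0$ such that, if $M^k\le c\log\log n$, then with probability $1-o(1)$,
$$\mathcal E_m(b,w)\ge\exp\big((\log n)^{1/5}\big).$$

*Proof.* Let $\sigma=\|T_m(b)\|\ge1$, and let $x$ be a unit vector with $\|T_m(b)x\|=\sigma$. Choose $\tau$ with $\sqrt w<\tau<\sigma$, and put
$$B=\max\{3\sigma,\ 2/(\sigma-\tau)\},\qquad c=1/(16\log B).$$

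Consider block $j$, which starts at time $t=jm$. Put $\zeta=(Z_{t+1},\dots,Z_{t+m})$ and
$$\Phi_j=\big(\sqrt{1-b^2}\,X_t,\ W_{t+1}(b),\dots,W_{t+m}(b)\big).$$
The value of $q_b$ on this block is $\|\Phi_j\|^2$. By linearity of (1),
$$\Phi_j=(0,T_m(b)\zeta)+u,$$
where $u$ depends only on $X_t$ and $U_{t+1},\dots,U_{t+m}$. The symbol $I_{t+1}$ is $\mathcal F_t$-measurable. Hence, given $\mathcal F_t$, the vector $u$ is determined by the $k$ symbols $I_{t+2},\dots,I_{t+m}$. It therefore lies in an $\mathcal F_t$-measurable list of at most $M^k$ vectors.

Let $\lambda_i=(\log n)^{1/8}B^{2i}$ for $0\le i\le M^k$. By the choice of $c$, all these numbers are at most $(\log n)^{1/4}$. The $M^k+1$ intervals $[\lambda_i/B,\lambda_iB)$ are disjoint, so one of them contains the norm of no vector on the list. Let $\lambda$ be the first such $\lambda_i$. It is $\mathcal F_t$-measurable.

Let $A_j$ be the event $\|\zeta-\lambda x\|\le1$. For a constant $c_m>0$,
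$$p_j:=\mathbb P\{A_j\mid\mathcal F_t\}\ge c_me^{-(\lambda+1)^2/2}.$$
On $A_j$ there are two possibilities:
$$\|u\|<\lambda/B\ \Longrightarrow\ \|\Phi_j\|\ge\sigma(\lambda-1)-\lambda/B,$$
$$\|u\|\ge B\lambda\ \Longrightarrow\ \|\Phi_j\|\ge B\lambda-\sigma(\lambda+1).$$
In both, $\|\Phi_j\|\ge\tau\lambda$ for large $n$. Since $\tau^2/w>1$ and $\lambda^2\ge(\log n)^{1/4}$, it follows for large $n$ that
$$\exp\frac{\|\Phi_j\|^2}{2w}\ge2\exp\big((\log n)^{1/5}\big)\,\frac{\mathbf 1_{A_j}}{p_j}.$$

The variables $\mathbf 1_{A_j}/p_j-1$ are martingale differences. Their variances are at most $\mathbb E[1/p_j]\le e^{\sqrt{\log n}}=o(n)$. By Chebyshev's inequality, the average of $\mathbf 1_{A_j}/p_j$ over the $n_m$ blocks is at least $1/2$ with probability $1-o(1)$. ∎

*Proof (Theorem 1).* Claim 1 gives $\alpha\to0$. Let $m=k+1$. Choose $\kappa>1$ with $\kappa^2D<D_m$, and $0<b_0<1$ with $1/(1-b_0^2)>2D+1$.

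The forms $q_b/(1-b^2)$ are positive definite and continuous in $b$. By compactness, there is a finite set $\mathcal B\subset[-b_0,b_0]$ such that each $|b|\le b_0$ has some $b'\in\mathcal B$ with
$$\frac{q_{b'}}{1-b'^2}\le\kappa\,\frac{q_b}{1-b^2}. \tag{3}$$
For $b'\in\mathcal B$, put $w'=\kappa^2D(1-b'^2)$. By the definition of $D_m$, we have $w'<\|T_m(b')\|^2$. Let $c$ be the smallest of the constants which Claim 3 gives for these pairs $(b',w')$. With probability $1-o(1)$, the conclusion of Claim 2 holds, and that of Claim 3 holds for all these pairs.

On this event, suppose that $n$ is large, $J_n\le D$, and some $(b,s)$ fits. Condition (C1) and Claim 2 give $s^2\ge1/2$. Then (C2) gives $\mu_n(b)\le2D+o(1)$, so $|b|\le b_0$. Using (C2) again,
$$w:=\frac{s^2}{1-1/\log n}\le\kappa D(1-b^2).$$
By (3), $q_b/w\ge q_{b'}/w'$ for some $b'\in\mathcal B$. Therefore
$$\mathcal E_m(b,w)\ge\mathcal E_m(b',w')\ge\exp\big((\log n)^{1/5}\big)>(\log n)^{m+1},$$
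which contradicts (C3). ∎

### C. Proof of Theorem 2

The controller has three layers. The first describes a sequence with small relative error, spreading each order of magnitude over $k$ symbols. The second makes the error exactly Gaussian. The third is a linear filter which turns this description into an innocent output.

For a real sequence $\xi_1,\xi_2,\dots$, put $G_t=0$ for $t\le0$ and
$$G_t=\xi_t^2+\tfrac12G_{t-1},\qquad\Gamma_t=\max\{1,G_t\}.$$
Note that $\Gamma_{t-j}\le2^j\Gamma_t$ for $j\ge0$.

**Claim 4.** Fix $k\ge1$, $A\in\mathbb R$ and $0<\theta<1$. There are functions $r_t=r_t(\xi^{t+k-1})$, with $r_t=0$ for $t\le0$, such that
$$r_t^2\le\theta\,\Gamma_{t+k-1}$$
and the following holds. For every $L\ge2$ there is a deterministic sequential code, with an alphabet of size at most $C(k,A,\theta)(\log L)^{1/k}$, whose $j$-th symbol depends only on $\xi^j$. If $|\xi_j|\le L$ for all $j\le t+k-1$, then its first $t+k-1$ symbols determine
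$$\hat y_t=\xi_t-r_t+Ar_{t-k}.$$

*Proof.* Fix an integer $B$ with $B^2\ge4^k\max\{1/\theta,2A^2\}$. Put $y_t=\xi_t+Ar_{t-k}$ for $t\ge1$, and $y_t=0$ otherwise. The *level* $\ell_t$ is the least integer $\ell\ge0$ with $|y_t|\le B^\ell$. Call $t$ *dominant* if $\ell_j\le\ell_t+1$ whenever $|j-t|<k$.

If $t$ is dominant, let $\hat y_t$ be a nearest multiple of $B^{\ell_t-2}$ to $y_t$. Otherwise let $\hat y_t=0$. Set $r_t=y_t-\hat y_t$. This recursion is well defined: $r_t$ uses $y$ up to time $t+k-1$, and $y_t$ uses only $\xi_t$ and $r_{t-k}$. In particular, $y_t$ is a function of $\xi^t$.

*The error bound.* If $t$ is dominant, then $|r_t|\le B^{\ell_t-2}\le\max\{1,|y_t|\}/B$. If it is not, some $j$ with $|j-t|<k$ has $|y_j|>B^{\ell_t+1}\ge B|r_t|$. In both cases,
$$|r_t|\le B^{-1}\max\Big\{1,\max_{|j-t|<k}|y_j|\Big\}. \tag{4}$$

We show by induction that $y_t^2\le4\Gamma_t$. If this holds before time $t$, then (4) gives
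$$A^2r_{t-k}^2\le A^24^kB^{-2}\Gamma_{t-1}\le\Gamma_t .$$
So $|y_t|\le|\xi_t|+\sqrt{\Gamma_t}\le2\sqrt{\Gamma_t}$. Now (4) gives $r_t^2\le4^kB^{-2}\Gamma_{t+k-1}\le\theta\Gamma_{t+k-1}$.

*The code.* As long as all $|\xi_j|\le L$, we have $|y_j|\le3L$. All levels are then at most $\bar\ell=\lceil\log_B3L\rceil$. For $0\le i<k$, let $\pi_i$ be the least power of the $(i+1)$-th prime which is at least $(\bar\ell+1)^{1/k}$. These moduli are pairwise coprime, their product exceeds $\bar\ell$, and each is $O((\log L)^{1/k})$.

Let $m_j=\max_{j-k<i\le j}\ell_i$. The $j$-th symbol has three parts:

1. the residue of $m_j$ modulo $\pi_{j\bmod k}$;
2. the $k$ flags $\min\{m_j-\ell_i,2\}$, for $j-k<i\le j$;
3. the integer $\hat y_t/B^{\ell_t-2}\in[-B^2,B^2]$, for $t=j-k+1$.

Only the first part has a range which depends on $L$.

Symbols $t,\dots,t+k-1$ each carry one flag about time $t$. This time is dominant exactly when all these flags are at most one. If it is not dominant, $\hat y_t=0$. If it is, the flags reveal $m_j-\ell_t$ for these $k$ values of $j$, and hence reveal $\ell_t$ modulo every $\pi_i$. The Chinese remainder theorem gives $\ell_t$, and the third part gives $\hat y_t$. ∎

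The errors $r_t$ are unbounded and dependent, so Lemma 4 does not apply to them directly. In the next claim, the encoder does nothing to correct a large error. Instead, she biases the law she produces at small errors, so that the mixture is exactly Gaussian given all its earlier values.

**Claim 5.** Let $v>0$ and $\theta=\min\{v/16,1/40\}$. Let the $\xi_t$ be i.i.d. $\mathcal N(0,1)$, and let $\rho_t=\rho_t(\xi^t)$ satisfy $\rho_t^2\le\theta\Gamma_t$. There is a sequential keyed code, with a key independent of $\xi$ and an alphabet size depending only on $v$, with the following properties. Its $t$-th symbol depends only on $\xi^t$ and the key. This symbol and the key determine a number $d_t$. The sums $e_t=\rho_t+d_t$ are i.i.d. $\mathcal N(0,v)$.

*Proof.* Let $\varphi$ and $\psi$ be the $\mathcal N(0,v)$ and $\mathcal N(0,v/2)$ densities. Each step uses a fresh part of the key, and is of one of two kinds.

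- If $|\rho_t|>1$, the encoder sends a reserved symbol, and the decoder reads $d_t\sim\psi$ from the key.
- If $|\rho_t|\le1$, the encoder applies Lemma 4(b) with $R=1$ and a function $f$ which depends only on $t$ and $e^{t-1}$. We choose $f$ below.

Given $\xi$, the density of $e^t$ is thus $\Lambda_t\prod_{i\le t}\varphi(e_i)$, where $\Lambda_0=1$ and
$$\frac{\Lambda_t}{\Lambda_{t-1}}=\begin{cases}\psi(e_t-\rho_t)/\varphi(e_t),&|\rho_t|>1,\\ f(e_t),&|\rho_t|\le1.\end{cases}$$
Here $\Lambda_t$ is a function of $\xi^t$ and $e^t$. From now on $e^t$ is a fixed real vector, and $\mathbb E$ averages over $\xi$ alone. We choose $f$ inductively so that, for every $e^t$,
$$\mathbb E\Lambda_t=1,\qquad\mathbb E\big[\Lambda_te^{G_t/8}\big]\le81. \tag{5}$$
The first equality is the desired conclusion. Both statements hold at $t=0$.

Assume (5) at time $t-1$. The variable $\xi_t$ is independent of $(\Lambda_{t-1},G_{t-1})$, and $\Lambda_{t-1}$ is a probability density with respect to the law of $\xi$. By Jensen's inequality,
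$$\mathbb E\big[\Lambda_{t-1}e^{3G_t/16}\big]=\sqrt{8/5}\ \mathbb E\big[\Lambda_{t-1}(e^{G_{t-1}/8})^{3/4}\big]\le27\sqrt{8/5}<40. \tag{6}$$

If $|\rho_t|>1$, then $G_t>40$ and $\rho_t^2/v\le G_t/16$. Maximizing over $x$ then gives
$$\frac{\psi(x-\rho_t)}{\varphi(x)}\le\sqrt2\,e^{\rho_t^2/v}\le\sqrt2\,e^{G_t/16}\le\sqrt2\,e^{-5}e^{3G_t/16}. \tag{7}$$
Define
$$h(x)=\mathbb E\Big[\Lambda_{t-1}\mathbf 1_{\{|\rho_t|>1\}}\frac{\psi(x-\rho_t)}{\varphi(x)}\Big],\qquad p=\int h\varphi=\mathbb E\big[\Lambda_{t-1}\mathbf 1_{\{|\rho_t|>1\}}\big].$$
By (6) and (7), $0\le h\le40\sqrt2\,e^{-5}<1/2$, and so $p<1/2$.

Choose $f=(1-h)/(1-p)$. Then $0\le f\le2$, $\int f\varphi=1$ and $\sup f-\inf f\le1$, so Lemma 4(b) applies. Moreover,
$$\mathbb E\Lambda_t=h(e_t)+(1-p)f(e_t)=1 .$$
In both kinds of step, $\Lambda_t\le2\Lambda_{t-1}e^{G_t/16}$. By (6), $\mathbb E[\Lambda_te^{G_t/8}]\le80$, which completes the induction. ∎

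*Proof (Theorem 2).* Since $D>D_k$, we can choose $|b|<1$ and $s$ with
$$\|T_k(b)\|^2<s^2<D(1-b^2).$$
We identify each formal power series in $z$ with its $n\times n$ lower triangular Toeplitz matrix. This identification respects products. If the series is bounded in the unit disk, the norm of the matrix is at most its supremum there. In this notation, (1) reads $W(b)=T(Z-U)$.

*Step 1: the filters.* Take $H$ from Lemma 2, and put
$$K=1-H/T,\qquad F=1-a^kz^k,\qquad\Psi=TKF=TF-HF.$$
The series $K$ is divisible by $z^k$. Also,
$$TF=(1-bz)(1+az+\dots+a^{k-1}z^{k-1})$$
is a polynomial. Hence $\|\Psi\|$ is bounded independently of $n$, even when $|a|\ge1$. We can therefore choose $\eta>0$, then $\kappa=\sqrt{1+1/\eta}$, and then $v>0$, all independent of $n$, so that
$$(1+\eta)\|H\|^2+v\kappa^2\|\Psi\|^2\le s^2. \tag{8}$$

*Step 2: the key.* For all vectors $x,y$,
$$\|H^{\mathsf T}x+y\|^2\le(1+\eta)\|H^{\mathsf T}x\|^2+\kappa^2\|y\|^2 .$$
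By (8), the covariance matrix of $(HZ,Z)$ is therefore dominated by the block diagonal matrix
$$\operatorname{diag}\big(s^2I-v\kappa^2\Psi\Psi^{\mathsf T},\ \kappa^2I\big).$$
Let the key contain a centered Gaussian vector $(V,O)$ whose covariance is the difference of the two matrices. Then
$$Y=HZ+V\sim\mathcal N\big(0,\ s^2I-v\kappa^2\Psi\Psi^{\mathsf T}\big),\qquad\xi=(Z+O)/\kappa\sim\mathcal N(0,I),$$
and $Y$ and $\xi$ are independent. For notational convenience, extend $\xi$ by $k-1$ independent standard normals. The controller will not use them.

*Step 3: the messages.* Apply Claim 4 to $\xi$ with $A=a^k$, with $\theta$ as in Claim 5, and with $L=\sqrt{2\log(4n/\varepsilon)}$. Apply Claim 5 to $\rho_j=r_{j-k+1}$, using an independent part of the key. Reindex its outputs so that $e_t=r_t+d_t$ for $1\le t\le n$, and set $d_t=e_t=0$ for $t\le0$. The vector $e\sim\mathcal N(0,vI)$ is a function of $\xi$ and this part of the key. It is therefore independent of $Y$.

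At time $j+1$ the sensor knows $X^j$ and $U^j$, hence $Z^j$ and $\xi^j$. It sends the $j$-th symbols of both codes. As long as no $|\xi_j|$ has exceeded $L$, the actuator knows at time $t+k$ the number
$$\hat\xi_t=\hat y_t-d_t+a^kd_{t-k}=(\xi-Fe)_t .$$

*Step 4: the control.* The actuator applies
$$U=K(\kappa\hat\xi-O)-T^{-1}V=KZ-\kappa KFe-T^{-1}V. \tag{9}$$
Since $z^k$ divides $K$, the control $U_t$ uses only $\hat\xi^{\,t-k}$ and the key, which are available at time $t$. Let $X^\circ$ be the trajectory obtained by applying (9) at all times. Its residuals are
$$T(Z-U)=HZ+V+\kappa\Psi e=Y+\kappa\Psi e\sim\mathcal N(0,s^2I).$$
Hence $X^\circ$ has exactly the law $Q_{b,s}$. The controller produces $X^\circ$ unless $\max_{j\le n}|\xi_j|>L$. This event has probability at most $2ne^{-L^2/2}=\varepsilon/2$, which proves the total variation bound.

*Step 5: the exceptional event.* The sensor also simulates a copy $X'$ of (1), driven by the same noise and by the controller $U'$ of Lemma 3. It sends that controller's symbols as well. The actuator knows $U$ and $U'$, and hence knows $\Delta_t=X_t-X'_t$, because
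$$\Delta_t=a\Delta_{t-1}-U_t+U'_t .$$
One more bit per sample reports whether some $|\xi_j|$ has exceeded $L$. From the first such report on, the actuator applies $U_t=a\Delta_{t-1}+U_t'$, which makes $X_t=X_t'$. Thus $X_t\in\{X_t^\circ,X_t'\}$ at all times, and
$$\mathbb E|X_t|^\gamma\le\mathbb E|X_t^\circ|^\gamma+\mathbb E|X_t'|^\gamma$$
is bounded independently of $t$, $n$ and $\varepsilon$.

The alphabet is the product of the alphabet of Claim 4 and three alphabets of constant size. Its size is $O((\log L)^{1/k})=O((\log\log(n/\varepsilon))^{1/k})$. ∎

### D. Proof of Theorem 3

*Proof.* For the lower bound, Willie accepts the null if some pair $(b,1)$ satisfies (C1) and (C2). By Claim 1, $\alpha\to0$. Choose $0<b_0<1$ with $D<1/(1-b_0^2)<D_\infty$, so that $b_0<|a|$.

Suppose that $n$ is large, $J_n\le D$, and Willie accepts because of the pair $(b,1)$. Condition (C2) gives $|b|\le b_0$. Outside an event of probability $o(1)$, Claim 2 and (C1) then give
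$$\frac{n(|a|-b_0)^2}{24M^2}\le3\sqrt n\log n .$$
This is false when $M<c\,n^{1/4}/\sqrt{\log n}$ and $c$ is small enough. For such $M$, every controller which meets the target has $\alpha+\beta\le\varepsilon+o(1)<1-\varepsilon$.

For the upper bound, put $v=\varepsilon/\sqrt n$ and $R=2|a|\sqrt{\log(4n/\varepsilon)}$. At each time, apply Lemma 4(a) with a fresh key to $r=aX_{t-1}$, and set $U_t=-d$. If $|r|>R$, send any symbol.

Until the first input outside $[-R,R]$, the output $X_t=(r+d)+Z_t$ can be coupled to agree with an i.i.d. $\mathcal N(0,1+v)$ sequence. Since $1+v\le2$, such an input occurs with probability at most $\varepsilon/2$. The relative entropy of the i.i.d. sequence with respect to $Q_{0,1}$ is
$$\frac n2\big(v-\log(1+v)\big)\le\frac{\varepsilon^2}4 .$$
By Pinsker's inequality, their total variation distance is at most $\varepsilon/2$. The controller is therefore $\varepsilon$-covert. Since $D>1$, we also have $\mathbb P\{J_n>D\}\le\varepsilon/2+o(1)$, so it meets the target for large $n$. It uses at most $2R/\sqrt v+2=O(n^{1/4}\sqrt{\log n})$ symbols. ∎
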